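# HELLY NUMBERS OF SQUARE-ROOT ERROR BOUNDS AND QUASINORMALITY IN NONLINEAR SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many blocks of a nonlinear second-order cone program in $\mathbb R^n$ must be examined at a time to certify a local error bound. Suppose that the Jacobians are $L$-Lipschitz and that, near a feasible point, any $k$ blocks can be satisfied by a displacement of length at most $\kappa r^\gamma$, where $r$ is the largest violation. For $\gamma=1/2$, the least $k$ that forces an error bound of the same order is governed by $\theta=L\kappa^2/2$. It equals $n$ if and only if $\theta<1$. For $\theta\ge1$, it is bounded on both sides by Euclidean covering numbers and equals $\theta^{n/2}$ up to a factor polynomial in $n$. The least $k$ is $n$ for $1/2<\gamma\le1$ and is infinite for $\gamma<1/2$. We also prove that, for $C^1$ data, spectral quasinormality holds exactly when every subsystem of at most $n$ blocks has a Lipschitz error bound. It therefore follows from the quasinormality of Guo, Ye, and Zhang, which answers a question of Santos and Silveira. For scalar blocks with $L$-Lipschitz gradients, square-root bounds for these subsystems with $\theta<1/2$ already imply quasinormality, and this threshold is optimal when $n\ge2$.

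**Key words.** Nonlinear second-order cone programming, error bound, quasinormality, Helly number, covering number

**MSC codes.** 90C30, 90C31, 52A35

## 1. Introduction.

A local error bound estimates the distance to the feasible set by a power of the constraint violation. Lipschitz bounds yield Lagrange multipliers and exact penalties, and they follow from weak constraint qualifications such as Hestenes' quasinormality [7, 10]. For nonpolyhedral cones they may fail even with affine data. The square-root bound is then the first to appear, as in linear matrix inequalities of singularity degree one [13].

Santos and Silveira [12] recently extended quasinormality to nonlinear second-order cone programming (NSOCP). Their analysis shows that the division of a system into blocks matters. The constant rank condition implies their quasinormality for one block but not for several, and in their counterexample the whole system has a Lipschitz error bound although one of its blocks does not. This suggests asking what small groups of blocks reveal about the whole system, and how large the groups must be.

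If the blocks define convex sets with a common point, Helly's theorem shows that the distance to the feasible set is the largest distance to an intersection of $n$ of them. Known nonconvex Helly theorems use other hypotheses, such as bounds on the topology of the intersections [3, 5], or give covers up to a set of small measure [4]. For smooth nonconvex constraints, Li, Meng, and Yang [8] characterize Lipschitz error bounds through active gradients. Combined with Carathéodory's theorem, their result reduces such bounds to subsystems of $n+1$ blocks. That argument relies on the linearization error being negligible compared with the violation. At the square-root order the two have the same size, and we know of no earlier Helly-type result in this case.

We show that the answer at this order depends on the single number $\theta=L\kappa^2/2$. Here $L$ is a Lipschitz constant of the Jacobians and $\kappa$ is the constant in the estimates for the groups of blocks. Groups of $n$ blocks suffice precisely when $\theta<1$. For $\theta\ge1$, the required group size $h$ satisfies
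$$N_n(R)\le h\le(n+1)N_n(\sqrt\theta)\qquad\text{for every }0<R<\sqrt\theta,$$
where $N_n(R)$ is the number of open unit balls needed to cover a closed ball of radius $R$. Thus $h$ is independent of the number and dimensions of the blocks, and its growth in $n$ changes from linear to exponential as $\theta$ crosses $1$.

Subsystems also explain the condition of [12]. For $C^1$ data, we prove that it is equivalent to Lipschitz error bounds for all subsystems. This settles the question, left open there, of whether it follows from the quasinormality of Guo, Ye, and Zhang [6]. The closest earlier result is the equivalence between relaxed quasinormality and the error bound for nonlinear programs with Lipschitz gradients [1]. For scalar blocks with $L$-Lipschitz gradients we find a second threshold: square-root bounds for the subsystems with $\theta<1/2$ force quasinormality.

Section 2 fixes the setting. Section 3 contains the upper and lower bounds for the Helly numbers, and Section 4 treats quasinormality.

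***Notation.*** Norms are Euclidean for vectors and spectral for matrices. We write $B(x,s)$ and $\bar B(x,s)$ for open and closed balls, $t_+:=\max\{t,0\}$, and $[p]:=\{1,\dots,p\}$.

## 2. Preliminaries and subsystems of the NSOCP constraints.

Let $\mathbb L_1:=\mathbb R_+$ and $\mathbb L_m:=\{(y_0,\widehat y)\in\mathbb R\times\mathbb R^{m-1}:y_0\ge\|\widehat y\|\}$ for $m\ge2$. These cones are self-dual. For $m\ge2$ we have $y=\lambda_-(y)u_-(y)+\lambda_+(y)u_+(y)$, where
$$\lambda_\pm(y):=y_0\pm\|\widehat y\|,\qquad u_\pm(y):=\tfrac12\big(1,\pm\widehat y/\|\widehat y\|\big).$$
Any unit vector may replace $\widehat y/\|\widehat y\|$ when $\widehat y=0$.

We study the constraints
$$G_j(x)\in K_j:=\mathbb L_{m_j},\qquad j\in[p],\tag{2.1}$$
near a feasible point $\bar x\in\mathbb R^n$, with each $G_j$ of class $C^1$. Let $d_j(x):=\operatorname{dist}(G_j(x),K_j)$. The *subsystem* $J\subseteq[p]$ has feasible set and residual
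$$\Omega_J:=\{x:d_j(x)=0,\ j\in J\},\qquad r_J(x):=\max_{j\in J}d_j(x),$$
with $r_\varnothing:=0$. We omit the subscript when $J=[p]$. The subsystem has an *error bound of order* $\gamma\in(0,1]$ if $\operatorname{dist}(x,\Omega_J)\le Mr_J(x)^\gamma$ for some $M$ and all $x$ near $\bar x$. The bound is *Lipschitz* if $\gamma=1$.

The displacement needed to satisfy any $k$ prescribed blocks is
$$\Delta_k(x):=\max_{|J|\le k}\operatorname{dist}(x,\Omega_J).$$
It is nondecreasing in $k$, and $\Delta_k(x)\le\operatorname{dist}(x,\Omega)\le\|x-\bar x\|$.

LEMMA 2.1. *Suppose that $DG_j$ is $L$-Lipschitz on an open convex set $U$. Then $d_j+\frac L2\|\cdot\|^2$ is convex on $U$. If $x\in U$ and $d_j(x)>0$, then $d_j$ is $C^1$ near $x$ and*
$$d_j(y)\ge d_j(x)+\langle\nabla d_j(x),y-x\rangle-\tfrac L2\|y-x\|^2,\qquad y\in U.\tag{2.2}$$

*Proof.* We have $d_j(x)=\max\{-\langle\mu,G_j(x)\rangle:\mu\in K_j,\ \|\mu\|\le1\}$, and each function in this maximum has an $L$-Lipschitz gradient. This gives convexity. The distance to a closed convex set is $C^1$ outside the set, and (2.2) is the gradient inequality for $d_j+\frac L2\|\cdot\|^2$. ∎

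Let $N_n(R)$ be the least number of open unit balls that cover $\bar B(0,R)\subset\mathbb R^n$. By compactness, $N_n(R')=N_n(R)$ for $R'$ slightly larger than $R$. Volume comparison gives
$$R^n\le N_n(R)\le(1+2R)^n.\tag{2.3}$$
Rogers [11] proved that, for $n\ge9$ and $R>1$, a ball of radius $R$ can be covered by at most $Cn^{5/2}R^n$ closed unit balls, with $C$ absolute. Applying this to radii decreasing to $R$, and using (2.3) for $n\le8$, we obtain an absolute constant $C_0$ such that
$$N_n(R)\le C_0n^{5/2}R^n,\qquad n\ge1,\quad R\ge1.\tag{2.4}$$

We also use Helly's theorem: finitely many convex subsets of $\mathbb R^n$ have a common point if every $n+1$ or fewer of them do.

## 3. Helly numbers of local error bounds.

Throughout this section, $\kappa,L>0$, $\gamma\in(0,1]$, and $\theta:=L\kappa^2/2$.

DEFINITION 3.1. *The* Helly number $h_n(\gamma,\kappa,L)$ *is the least $k$ with the following property. Every system* (2.1) *in $\mathbb R^n$ whose Jacobians $DG_j$ are $L$-Lipschitz near a feasible point $\bar x$, and which satisfies*
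$$\Delta_k(x)\le\kappa\,r(x)^\gamma\qquad\text{for all $x$ near }\bar x,\tag{3.1}$$
*has an error bound of order $\gamma$ at $\bar x$. If there is no such $k$, the Helly number is $\infty$.*

An error bound of order $\gamma$ with constant $\kappa$ implies (3.1) for every $k$. Condition (3.1) also holds if every subsystem of at most $k$ blocks has such a bound, because $r_J\le r$.

**3.1. An upper bound from coverings.** We first obtain a nearly feasible point without any regularity assumption.

LEMMA 3.2. *Let $R>0$ and $k\ge(n+1)N_n(R)$. Set $\delta:=\Delta_k(x)$, and suppose that the Jacobians are $L$-Lipschitz on an open convex set containing $\bar B(x,\delta)$. Then there exists $z$ such that*
$$\|z-x\|\le\delta,\qquad r(z)\le\frac{L\delta^2}{2R^2}.$$

*Proof.* If $\delta=0$, then $x$ is feasible and we take $z=x$. Otherwise, let $s:=\delta/R$ and cover $\bar B(x,\delta)$ by $N_n(R)$ convex sets
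$$P_i:=\bar B(x,\delta)\cap\bar B(c^i,s).$$

Some $P_i$ meets every $\Omega_J$ with $|J|\le n+1$. Indeed, suppose that each $P_i$ is disjoint from some $\Omega_{J_i}$ with $|J_i|\le n+1$. Then $J:=\bigcup_iJ_i$ has at most $k$ elements, and the closed set $\Omega_J$ misses $\bar B(x,\delta)$. This contradicts the definition of $\delta$.

Fix such an $i$ and define
$$C_j:=\{z\in P_i:d_j(z)+\tfrac L2\|z-c^i\|^2\le\tfrac L2s^2\},\qquad j\in[p].$$
These sets are convex by Lemma 2.1. Since $C_j\supseteq P_i\cap\Omega_{\{j\}}$, every $n+1$ or fewer of them intersect. Helly's theorem gives $z\in\bigcap_jC_j$, and this point has the required properties. ∎

THEOREM 3.3. *Let $R>\sqrt\theta$ and $k\ge(n+1)N_n(R)$. Suppose that the Jacobians are $L$-Lipschitz near $\bar x$ and that* (3.1) *holds with $\gamma=1/2$. Then, for all $x$ near $\bar x$,*
$$\operatorname{dist}(x,\Omega)\le\frac{\Delta_k(x)}{1-\sqrt\theta/R}\le\frac{\kappa\sqrt{r(x)}}{1-\sqrt\theta/R}.$$

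*Proof.* Set $q:=\sqrt\theta/R<1$. Starting from $x^0:=x$, let $x^{i+1}$ be the point that Lemma 3.2 associates with $x^i$. Then
$$\|x^{i+1}-x^i\|\le\Delta_k(x^i),\qquad \Delta_k(x^{i+1})\le\kappa\sqrt{r(x^{i+1})}\le q\,\Delta_k(x^i).$$
By induction, all balls $\bar B(x^i,\Delta_k(x^i))$ lie within distance $\Delta_k(x)/(1-q)\le\|x-\bar x\|/(1-q)$ of $x$. For $x$ close to $\bar x$, the hypotheses therefore apply at every step. The iterates converge and $r(x^i)\to0$, so their limit is a feasible point within the stated distance. ∎

**3.2. When $n$ blocks suffice.** The next proof combines two known techniques. Its first step adapts the passage from growth to slope estimates for weakly convex functions; see [8, 9]. Its second step follows the proof of the mountain pass theorem by Ekeland's principle [2].

PROPOSITION 3.4. *Assume that $\gamma>1/2$, or that $\gamma=1/2$ and $\theta<1$. If the Jacobians are $L$-Lipschitz near $\bar x$ and* (3.1) *holds with $k=n$, then* (2.1) *has an error bound of order $\gamma$.*

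*Proof.* By (3.1), $\frac L2\Delta_n^2\le\theta r^{2\gamma}$. Hence there is $\vartheta<1$ such that $\frac L2\Delta_n^2\le\vartheta r$ near $\bar x$. Choose $R_0>0$ so that this inequality and the hypotheses hold on $B(\bar x,3R_0)$. Set
$$\rho:=r^\gamma,\qquad \rho_j:=d_j^\gamma,\qquad A(x):=\{j:d_j(x)=r(x)\},\qquad c:=\gamma(1-\vartheta)/\kappa.$$

*Step 1. Every infeasible $x\in\bar B(\bar x,R_0)$ is a strict local minimizer of $\rho$ or admits a unit vector $v$ with*
$$\langle\nabla\rho_j(x),v\rangle\le-c,\qquad j\in A(x).\tag{3.2}$$

Let $P:=\operatorname{conv}\{\nabla\rho_j(x):j\in A(x)\}$, and let $w$ be a point of its boundary in $\mathbb R^n$. By Carathéodory's theorem in a supporting hyperplane, $w$ is a convex combination of gradients indexed by a set $I\subseteq A(x)$ with $|I|\le n$. Let $y$ be a nearest point of $\Omega_I$ to $x$. Then $y\in\bar B(\bar x,2R_0)$, and (2.2) gives
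$$\langle\nabla d_j(x),x-y\rangle\ge(1-\vartheta)r(x),\qquad j\in I.$$
Multiplying by $\gamma r(x)^{\gamma-1}$ and averaging, we get $\langle w,x-y\rangle\ge\gamma(1-\vartheta)r(x)^\gamma$. Since $\|x-y\|\le\kappa r(x)^\gamma$, it follows that $\|w\|\ge c$.

Consequently, either $0\in\operatorname{int}P$ or $\operatorname{dist}(0,P)\ge c$. In the first case $x$ is a strict local minimizer of $\rho$. In the second, (3.2) holds with $v=-w/\|w\|$, where $w$ is the least-norm point of $P$.

*Step 2. There are no infeasible strict local minimizers near $\bar x$.*

Choose $\varepsilon>0$ such that $\varepsilon+\frac2c\max_{\bar B(\bar x,\varepsilon)}\rho<R_0$. Suppose that $x^*\in\bar B(\bar x,\varepsilon)$ is an infeasible strict local minimizer of $\rho$. Consider the complete metric space of continuous paths $\pi:[0,1]\to\bar B(\bar x,R_0)$ from $x^*$ to $\bar x$, and set $\Psi(\pi):=\max_s\rho(\pi(s))$. Let $\pi_0$ be the straight segment. Ekeland's principle provides a path $\pi$ such that, for every path $\pi'$,
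$$\Psi(\pi)+\tfrac c2\|\pi-\pi_0\|_\infty\le\Psi(\pi_0),\qquad \Psi(\pi')\ge\Psi(\pi)-\tfrac c2\|\pi'-\pi\|_\infty.\tag{3.3}$$
The first inequality places $\pi$ in the open ball $B(\bar x,R_0)$.

Let $T:=\{s:\rho(\pi(s))=\Psi(\pi)\}$. For $s\in T$, the point $\pi(s)$ is infeasible, because $\Psi(\pi)\ge\rho(x^*)>0$. It is not a strict local minimizer, because it maximizes $\rho$ over the image of $\pi$, which has no isolated points. Thus $T\subset(0,1)$, and (3.2) holds at $\pi(s)$ with some vector $v_s$.

For $s'$ near $s$ we have $A(\pi(s'))\subseteq A(\pi(s))$, so $v_s$ satisfies (3.2) at $\pi(s')$ with $3c/4$ in place of $c$. A partition of unity on the compact set $T$ gives a continuous map $v:[0,1]\to\bar B(0,1)$, vanishing at $0$ and $1$, such that
$$\langle\nabla\rho_j(\pi(s)),v(s)\rangle\le-3c/4,\qquad s\in T,\quad j\in A(\pi(s)).$$

Take $t_i\downarrow0$. After passing to a subsequence, $\Psi(\pi+t_iv)=\rho_j(\pi(s_i)+t_iv(s_i))$ with $j$ fixed and $s_i\to s$. By continuity, $s\in T$ and $j\in A(\pi(s))$. The mean value theorem yields
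$$\Psi(\pi+t_iv)-\Psi(\pi)\le\rho_j(\pi(s_i)+t_iv(s_i))-\rho_j(\pi(s_i))\le-\tfrac{3c}4t_i+o(t_i).$$
This contradicts (3.3).

*Step 3. The error bound.*

Let $\|x-\bar x\|\le\varepsilon/2$, and let $z$ minimize $\rho+\frac c2\|\cdot-x\|$. Comparison with $\bar x$ gives $\|z-x\|\le\|\bar x-x\|$, so $z\in\bar B(\bar x,\varepsilon)$. If $z$ were infeasible, Steps 1 and 2 would provide a descent direction for this function at $z$. Hence $z\in\Omega$, and comparison with $x$ gives $\|z-x\|\le\frac2c\,r(x)^\gamma$. ∎

**3.3. Lower bounds.** The following system shows that the covering numbers cannot be avoided, even with scalar blocks.

PROPOSITION 3.5. *Let $1\le R<\kappa$. There is a finite system of scalar blocks in $\mathbb R^n$, with $2$-Lipschitz gradients and feasible point $\bar x=0$, such that:*

*(a) the system has no error bound of any positive order at $\bar x$;*

*(b) $\operatorname{dist}(x,\Omega_J)\le\sqrt{r_J(x)}$ for all $x$ whenever $|J|\le n$;*

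*(c) $\Delta_k(x)\le\kappa\sqrt{r(x)}$ for all $x$ whenever $k<N_n(R)$.*

*Proof.* Define the $C^1$ function $\beta$ on $[0,\infty)$ by $\beta(0)=1$, $\beta'(0)=0$, and
$$\beta''=-2,\ 2,\ 1,\ -1,\ 0\quad\text{on}\quad(0,1),\ (1,2),\ (2,3),\ (3,4),\ (4,\infty),$$
respectively. Then $\beta(t)=1-t^2$ on $[0,1]$, $\beta\le0$ on $[1,4]$, and $\beta=0$ on $[4,\infty)$. Since $|\beta''|\le2$ and $|\beta'(t)|\le2t$, the function $\beta(\|\cdot\|)$ has a $2$-Lipschitz gradient.

Choose $\tau>0$ with $\kappa^2(1-n\tau^2/4)\ge R^2$, and an integer $m>(2R+8)/\tau$. Set $w_i:=2^{-i^2}$, $a^i:=(4^{-i},0,\dots,0)$, and
$$Z_i:=\{a^i+\tau w_i\nu:\nu\in\mathbb Z^n,\ \tau w_i\|\nu\|_\infty\le8^{-i}\},\qquad Q_i:=\operatorname{conv}Z_i.$$
We keep only sufficiently large $i$. Then $Q_i$ is a cube centered at $a^i$ with half-side at least $8^{-i}/2$. Moreover, the sets $Q_i+\bar B(0,(R+4)w_i)$ are pairwise disjoint and miss the origin.

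Give the point $a^i+\tau w_i\nu$ the color $\nu\bmod m$. For each of the $m^n$ colors $j$, impose the constraint
$$G_j(x):=-\sum_i\ \sum_{z\in Z_i\text{ of color }j}w_i^2\,\beta(\|x-z\|/w_i)\ \ge\ 0.$$
The terms of this sum have disjoint supports, and the sum converges uniformly together with its gradient. Thus $\nabla G_j$ is $2$-Lipschitz and $G_j(0)=0$. Block $j$ is violated exactly on the balls $B(z,w_i)$ with $z\in Z_i$ of color $j$, which we call *obstacles*. On such a ball, $d_j(x)=w_i^2-\|x-z\|^2$.

Every point of $Q_i$ is within $\tau w_i\sqrt n/2$ of $Z_i$, so
$$r(x)\ge(1-n\tau^2/4)w_i^2\ge(Rw_i/\kappa)^2,\qquad x\in Q_i.\tag{3.4}$$
Therefore $\operatorname{dist}(a^i,\Omega)\ge8^{-i}/2$, whereas $r(a^i)=4^{-i^2}$. This proves (a).

For (b) and (c), let $x$ be infeasible. It lies in an obstacle centered in some $Z_i$, and $r(x)\le w_i^2$. The ball $\bar B(x,Rw_i)$ meets only obstacles centered in $Z_i$. By the choice of $m$, it meets at most one of each color.

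Suppose that $|J|\le n$, and consider the centers $z$ of the at most $n$ obstacles that meet this ball and have colors in $J$. Any $n$ homogeneous linear inequalities in $\mathbb R^n$ have a nonzero solution. Hence there is a unit vector $v$ with $\langle v,x-z\rangle\ge0$ for all these centers. The point $y:=x+\sqrt{r_J(x)}\,v$ lies in $\bar B(x,Rw_i)$ and satisfies
$$\|y-z\|^2\ge\|x-z\|^2+r_J(x)\ge w_i^2.$$
Thus $y\in\Omega_J$, which proves (b).

If $x\notin Q_i$, separation gives a unit vector $v$ with $\langle v,x-z\rangle\ge0$ for every $z\in Z_i$. The same computation shows that $\operatorname{dist}(x,\Omega)\le\sqrt{r(x)}$. If $x\in Q_i$ and $|J|<N_n(R)$, the obstacles with colors in $J$ cannot cover $\bar B(x,Rw_i)$. By (3.4), $\operatorname{dist}(x,\Omega_J)\le Rw_i\le\kappa\sqrt{r(x)}$. This proves (c). ∎

We can now prove the main result.

THEOREM 3.6. *Let $h:=h_n(\gamma,\kappa,L)$ and $\theta=L\kappa^2/2$.*

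*(a) If $\gamma>1/2$, or if $\gamma=1/2$ and $\theta<1$, then $h=n$.*

*(b) If $\gamma=1/2$ and $\theta\ge1$, then*
$$\max\{n+1,N_n(R)\}\le h\le(n+1)N_n(\sqrt\theta)\qquad\text{for every }0<R<\sqrt\theta.$$
*In particular, $\theta^{n/2}\le h\le Cn^{7/2}\theta^{n/2}$ with an absolute constant $C$.*

*(c) If $\gamma<1/2$, then $h=\infty$.*

*Proof.* (a) Proposition 3.4 gives $h\le n$. For the reverse inequality, write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, take $\lambda>0$, and consider the $n$ constraints
$$\lambda u_j\ge0\quad(j<n),\qquad-\lambda(u_1+\dots+u_{n-1}+v^4)\ge0.$$
Their gradients are $L$-Lipschitz near the origin. For fixed $v$, any $n-1$ of the constraint functions form an affine isomorphism in $u$ whose linear part does not depend on $v$. Hence $\Delta_{n-1}\le C_nr/\lambda$, with $C_n$ depending only on $n$. For large $\lambda$, this gives (3.1) with $k=n-1$. However, $\Omega=\{0\}$ and $r(0,v)=\lambda v^4$, so there is no error bound of order $\gamma\ge1/2$.

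For (b) and (c), note that multiplying every $G_j$ by $\lambda>0$ replaces $(\kappa,L)$ by $(\lambda^{-\gamma}\kappa,\lambda L)$. This preserves $\theta$ when $\gamma=1/2$, so we may assume that $L=2$.

(b) Now $\kappa=\sqrt\theta\ge1$. Parts (a) and (b) of Proposition 3.5, for any admissible parameters, give $h\ge n+1$. Parts (a) and (c) give $h\ge N_n(R)$ for $1\le R<\kappa$, and $N_n(R)=1$ for $R<1$. For the upper bound, apply Theorem 3.3 with a radius $R'>\sqrt\theta$ such that $N_n(R')=N_n(\sqrt\theta)$. The last assertion follows from (2.3) and (2.4).

(c) Given $k$, choose $R\ge1$ with $N_n(R)>k$. Proposition 3.5 provides a system with no error bound and with $\Delta_k\le2R\sqrt r$. Near the origin, $2R\sqrt r\le\kappa r^\gamma$. ∎

The functions in Proposition 3.5 are not $C^2$. For $n\ge2$, the Helly number grows with $\theta$ for polynomial data as well.

*Example* 3.7. Let $n\ge2$, $\gamma=1/2$, and $0<R<\sqrt\theta/2$. By scaling, assume that $L$ is slightly larger than $2$ and that $\kappa>2R$. Choose $\tau\in(0,1)$ with $2R+\tau\le\kappa\sqrt{1-\tau^2}$. Let $Z\subset\mathbb R^{n-1}$ be a finite set such that every point of $\bar B(0,R+\tau)$ is within $\tau$ of $Z$. With $x=(u,v)$ and $w:=v^4$, consider
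$$(Rw,u)\in\mathbb L_n,\qquad\|u-wz\|^2-w^2\ge0\quad(z\in Z).$$
The Jacobians are $L$-Lipschitz near the origin. Since $\Omega=\{0\}$ and $r(0,v)\le v^8$, there is no square-root error bound.

If $k<N_{n-1}(R)$, no $k$ of the balls $B(wz,w)$ cover $\bar B(0,Rw)$, so $\Delta_k(x)\le\|u\|+Rw$. When $\|u\|\le(R+\tau)w$, we have $r(x)\ge(1-\tau^2)w^2$, and hence $\Delta_k(x)\le\kappa\sqrt{r(x)}$. Otherwise, the Lorentz block gives
$$\sqrt2\,r(x)\ge\|u\|-Rw\ge\frac\tau{2R+\tau}\,\Delta_k(x).$$
Thus (3.1) holds. Polynomial systems therefore require groups of at least $(\theta/4)^{(n-1)/2}$ blocks.

## 4. Relations with quasinormality.

We now measure each subsystem by its own residual.

**4.1. Quasinormality and error bounds for subsystems.** In this subsection the data are only assumed to be $C^1$.

DEFINITION 4.1. *[12] A* violating pair *consists of multipliers $\mu_j\in K_j$, not all zero, with $\sum_jDG_j(\bar x)^T\mu_j=0$, and a sequence $x^i\to\bar x$ such that:*

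*(i) $G_j(x^i)\in\operatorname{int}(-K_j)$ for large $i$ whenever $\mu_j\in\operatorname{int}K_j$;*

*(ii) $G_j(x^i)\notin K_j$ for large $i$ and $u_-(G_j(x^i))\to u_+(\mu_j)$, for some choice of spectral vectors, whenever $\mu_j\in\operatorname{bd}K_j\setminus\{0\}$.*

*The point $\bar x$ is* quasinormal *if there is no violating pair.*

The *support* of a violating pair is $I:=\{j:\mu_j\ne0\}$.

LEMMA 4.2. *Let $(\mu,\{x^i\})$ be a violating pair with support $I$.*

*(a) We have $r_I(x^i)>0$ for large $i$, and $r_I(x^i)=o(\operatorname{dist}(x^i,\Omega_I))$.*

*(b) If $I$ is minimal among such supports, then every linear relation among the vectors $a_j:=DG_j(\bar x)^T\mu_j$, $j\in I$, is a multiple of $\sum_{j\in I}a_j=0$, and $|I|\le n$.*

*Proof.* (a) For $j\in I$, set $\mu_j^i:=\mu_j$ in case (i) and $\mu_j^i:=\lambda_+(\mu_j)u_-(G_j(x^i))$ in case (ii). Then $\mu_j^i\in K_j$ and $\mu_j^i\to\mu_j$. We claim that, for some $c>0$ and all large $i$,
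$$\langle\mu_j^i,G_j(x^i)\rangle\le-c\,d_j(x^i)<0,\qquad j\in I.\tag{4.1}$$
In case (i), $d_j(x^i)=\|G_j(x^i)\|$, and an interior multiplier satisfies $\langle\mu_j,y\rangle\ge c\|y\|$ on $K_j$. In case (ii), the inner product equals $\frac12\lambda_+(\mu_j)\lambda_-(G_j(x^i))$, and $0<d_j(x^i)\le-\lambda_-(G_j(x^i))$. This proves the claim.

Let $y^i$ be a nearest point of $\Omega_I$ to $x^i$. Then $y^i\to\bar x$ and $\langle\mu_j^i,G_j(y^i)\rangle\ge0$. By the mean value theorem, there is $\xi^i\in[x^i,y^i]$ such that
$$c\,r_I(x^i)\le\sum_{j\in I}\langle\mu_j^i,G_j(y^i)-G_j(x^i)\rangle\le\Big\|\sum_{j\in I}DG_j(\xi^i)^T\mu_j^i\Big\|\,\|y^i-x^i\|.$$
The first factor on the right tends to zero.

(b) Suppose that $\sum_{j\in I}t_ja_j=0$ with $t$ nonconstant. The multipliers $(t_j-\min_lt_l)\mu_j$ and the same sequence then form a violating pair with smaller support. This is excluded, so $V:=\operatorname{span}\{a_j:j\in I\}$ has dimension $|I|-1$.

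Let $e$ be a cluster point of $(x^i-\bar x)/\|x^i-\bar x\|$. By (4.1) and feasibility of $\bar x$, we have $\langle\mu_j^i,G_j(x^i)-G_j(\bar x)\rangle<0$. Hence $\langle a_j,e\rangle\le0$ for $j\in I$. These numbers sum to zero, so $e\perp V$ and $|I|-1\le n-1$. ∎

THEOREM 4.3. *For $C^1$ data, the following are equivalent:*

*(a) $\bar x$ is quasinormal;*

*(b) every subsystem has a Lipschitz error bound at $\bar x$;*

*(c) every subsystem of at most $n$ blocks has a Lipschitz error bound at $\bar x$.*

*Proof.* A violating pair for a subsystem extends to the whole system by zero multipliers. Under (a), every subsystem is therefore quasinormal. Quasinormality implies a Lipschitz error bound [12, Theorem 5.2], which gives (b). Clearly (b) implies (c). If (a) fails, Lemma 4.2, applied to a pair with minimal support, shows that (c) fails. ∎

Write $G=(G_1,\dots,G_p)$ and $K=\prod_jK_j$. The quasinormality of Guo, Ye, and Zhang excludes any nonzero normal vector $\zeta\in N_K(G(\bar x))$ with $DG(\bar x)^T\zeta=0$ that admits sequences
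$$(x^i,y^i,\zeta^i)\to(\bar x,G(\bar x),\zeta),\qquad y^i\in K,\qquad\zeta^i\in N_K(y^i),$$
such that $\zeta_l\,[G(x^i)-y^i]_l>0$ in every coordinate $l$ with $\zeta_l\ne0$. This condition implies a Lipschitz error bound [6, Theorem 5.2].

COROLLARY 4.4. *For $C^1$ data, the quasinormality of Guo, Ye, and Zhang implies that of Definition 4.1. Moreover, the latter persists at nearby feasible points and is preserved when each $G_j$ is replaced by $T_jG_j$, where $T_j$ is a linear automorphism of $K_j$.*

*Proof.* If the condition of [6] fails for a subsystem $J$, it fails for the whole system: take $\zeta_j=\zeta_j^i=0$ and $y_j^i=G_j(\bar x)$ in the blocks $j\notin J$. The condition therefore passes to all subsystems and gives Theorem 4.3(b). Property (b) persists at nearby feasible points. It is also preserved by the maps $T_j$, which leave each $\Omega_J$ unchanged and alter $d_j$ by factors bounded above and away from zero. ∎

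The first assertion answers the second open question in [12, Section 7]. Invariance is mentioned in [12] without proof. It is not apparent from Definition 4.1, since automorphisms need not preserve spectral vectors.

*Remark* 4.5. The relaxed quasinormality of [12] is equivalent to a Lipschitz error bound for the whole system. One direction is [12, Theorem 6.16]. Conversely, by [12, Definition 6.6 and the proof of Theorem 6.8], its failure gives a violating pair with $d_j(x^i)=o(r_I(x^i))$ for $j\notin I$. Lemma 4.2(a) then yields $0<r(x^i)=o(\operatorname{dist}(x^i,\Omega))$. This is the conic counterpart of the equivalence in [1].

**4.2. Square-root bounds that imply quasinormality.** For scalar blocks, the Lipschitz bounds in Theorem 4.3 can be replaced by square-root bounds with a small enough constant. We begin with one function.

LEMMA 4.6. *Let $\phi$ have an $L$-Lipschitz gradient near the origin of a Euclidean space, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Suppose that $\operatorname{dist}(v,\{\phi\le0\})\le\kappa\sqrt{\phi(v)_+}$ near the origin and that $L\kappa^2<1$. Then $\phi\le0$ near the origin.*

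*Proof.* By scaling, assume that $L=2$, so that $\lambda:=1/(\sqrt2\kappa)>1$. Let the hypotheses hold on $\bar B(0,4\varepsilon)$. On this ball, $\phi(v)\le\|v\|^2$ and $\|\nabla\phi(v)\|\le2\|v\|$.

Suppose that $\phi(v^0)>0$ with $\|v^0\|<(1-1/\lambda)\varepsilon$. Let $v$ maximize
$$F(y):=\sqrt{\phi(y)_+}-\lambda\|y-v^0\|$$
over $\bar B(0,2\varepsilon)$. Since $F(v)>0$, we have $\phi(v)>0$ and $\lambda(\|v\|-\|v^0\|)<\|v\|$. Hence $\|v\|<\varepsilon$.

Set $v^+:=v+\frac12\nabla\phi(v)$ and $s:=\|v^+-v\|\le\|v\|$. Then $v^+\in\bar B(0,2\varepsilon)$, and for $y\in\bar B(0,4\varepsilon)$,
$$\phi(y)\ge\phi(v)+\langle\nabla\phi(v),y-v\rangle-\|y-v\|^2=\phi(v)+s^2-\|y-v^+\|^2.$$
Thus $\phi>0$ on the open ball with center $v^+$ and radius $\sqrt{\phi(v)+s^2}\le\sqrt2\,\varepsilon$. The error bound at $v^+$ gives
$$\sqrt{\phi(v^+)}\ge\kappa^{-1}\sqrt{\phi(v)+s^2}\ge\lambda\big(\sqrt{\phi(v)}+s\big).$$
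Therefore $F(v^+)\ge\lambda\sqrt{\phi(v)}-\lambda\|v-v^0\|>F(v)$, a contradiction. ∎

THEOREM 4.7. *Suppose that all blocks are scalar and have $L$-Lipschitz gradients near $\bar x$. Fix $\kappa>0$ with $\theta=L\kappa^2/2<1/2$. Then $\bar x$ is quasinormal if and only if*
$$\operatorname{dist}(x,\Omega_J)\le\kappa\sqrt{r_J(x)}\qquad\text{for all $|J|\le n$ and all $x$ near }\bar x.\tag{4.2}$$

*Proof.* Necessity follows from Theorem 4.3, since $r_J(x)\to0$ as $x\to\bar x$.

Assume (4.2), and suppose that there is a violating pair $(\mu,\{x^i\})$. Choose it with minimal support $I$ and $\sum_j\mu_j=1$. Let $\bar x=0$, $g_j:=-G_j$, and $b_j:=\nabla g_j(0)$. For $j\in I$ we have $g_j(x^i)>0$ for large $i$, so $g_j(0)=0$. By Lemma 4.2(b), $|I|\le n$ and $V:=\operatorname{span}\{b_j:j\in I\}$ has dimension $|I|-1$. Write $x=(u,v)\in V\times V^\perp$.

Consider the equations $g_j(u,v)=t$, $j\in I$, in the unknowns $(u,t)$. Their Jacobian at the origin is the square map $(\xi,\sigma)\mapsto(\langle b_j,\xi\rangle-\sigma)_{j\in I}$. For an element of its kernel, averaging with the weights $\mu_j$ gives $\sigma=0$, and then $\xi\in V\cap V^\perp=\{0\}$. The implicit function theorem therefore gives solutions $u=u(v)$ and $t=\phi(v)$ with locally Lipschitz derivatives. Both vanish at $v=0$, and so do their derivatives, since $\nabla_vg_j(0)=0$.

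Set $X(v):=(u(v),v)$ and $\ell:=\sum_j\mu_jg_j$, so that $\phi=\ell\circ X$. On a small ball about the origin,
$$\operatorname{Lip}(\nabla\phi)\le L\sup\|DX\|^2+\operatorname{Lip}(DX)\sup\|\nabla\ell\circ X\|.$$
The right side tends to $L$ as the ball shrinks, because $\|DX(0)\|=1$ and $\nabla\ell(0)=0$. Hence $\nabla\phi$ is $L'$-Lipschitz near the origin for some $L'$ with $L'\kappa^2<1$.

For a unit vector $\xi\in V$, the numbers $\langle b_j,\xi\rangle$ are not all zero and have weighted mean zero. By compactness, their maximum is at least some $c>0$ and their minimum is at most $-c$. Since
$$g_j(u,v)-\phi(v)=\langle b_j,u-u(v)\rangle+o(\|u-u(v)\|)\qquad\text{as }(u,v)\to0,$$
we obtain, near the origin,
$$\min_{j\in I}g_j(u,v)\le\phi(v)\le\max_{j\in I}g_j(u,v).\tag{4.3}$$
When $V=\{0\}$, these are equalities.

By the second inequality in (4.3), points of $\Omega_I$ near the origin have their $v$-component in $\{\phi\le0\}$. Thus (4.2) gives
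$$\operatorname{dist}(v,\{\phi\le0\})\le\operatorname{dist}(X(v),\Omega_I)\le\kappa\sqrt{\phi(v)_+}.$$
Lemma 4.6 shows that $\phi\le0$ near the origin. This contradicts the first inequality in (4.3) at the points $x^i$. ∎

*Example* 4.8. The threshold in Theorem 4.7 is optimal for $n\ge2$. Consider $G(x)=x_2^2-x_1^2\ge0$ at the origin, with $L=2$. At infeasible points,
$$\operatorname{dist}(x,\Omega)^2=\tfrac12(|x_1|-|x_2|)^2\le\tfrac12r(x).$$
Hence (4.2) holds with $\theta=1/2$. Quasinormality fails, because $\nabla G(0)=0$ and the constraint is violated arbitrarily close to the origin.

COROLLARY 4.9. *Suppose that the Jacobians are Lipschitz near $\bar x$ and that $G_j(\bar x)\ne0$ whenever $m_j\ge2$. If every subsystem of at most $n$ blocks has an error bound of some order greater than $1/2$, then $\bar x$ is quasinormal, and every subsystem has a Lipschitz error bound.*

*Proof.* Replace each block with $m_j\ge2$ by the scalar constraint $\lambda_-(G_j(x))/\sqrt2\ge0$ if $G_j(\bar x)\in\operatorname{bd}K_j$, and by $1\ge0$ otherwise. Near $\bar x$, the new functions have Lipschitz gradients and the residuals $d_j$ are unchanged. Error bounds of order greater than $1/2$ imply (4.2) for every $\kappa>0$. The new system is therefore quasinormal by Theorem 4.7. By Theorem 4.3, quasinormality depends only on the residuals and gives the Lipschitz bounds. ∎

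*Example* 4.10. A block at the vertex cannot be admitted in Corollary 4.9. For an integer $N\ge2$, set $a:=-uv^2$ and $b:=v^{2N}-u$, and consider $(a+b,a-b)/\sqrt2\in\mathbb L_2$ at the origin. Then $\Omega=\{u\le0\}$, and for $u>0$ the residual is comparable to
$$\max\{uv^2,\,u-v^{2N}\}\ge\min\{u/2,\ u(u/2)^{1/N}\}.$$
This gives an error bound of order $N/(N+1)>1/2$. On the curve $u=v^{2N}$ the residual equals $u^{1+1/N}$, so no larger order is possible. By Theorem 4.3, the origin is not quasinormal.

## 5. Conclusions.

For constraints with Lipschitz Jacobians, the square root is the critical order for certifying an error bound from small groups of blocks. Above it, groups of $n$ blocks suffice, and below it no fixed size does. At the critical order, the required size is $n$ for $\theta<1$ and is $\theta^{n/2}$, up to a factor polynomial in $n$, for $\theta\ge1$. Spectral quasinormality is the requirement that every subsystem have a Lipschitz error bound. For scalar blocks, it already follows from square-root bounds for the subsystems with $\theta<1/2$.

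Two gaps remain. The covering bounds in Theorem 3.6(b) differ by a factor $n+1$, and we do not know the exact Helly number for $\theta\ge1$. For polynomial data in a fixed dimension $n\ge2$, our results place the growth rate between $\theta^{(n-1)/2}$ and $\theta^{n/2}$ without determining it.
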